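# Lower semicontinuous convex relaxation via a compact face

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correa and Hantoute described the Fenchel subdifferential of the conjugate of a function on a locally convex space, and with it the argmin set of the lower semicontinuous convex hull, in terms of relative subgradients and relative asymptotic functions. We give a short, self-contained proof of their theorem for every function with a proper conjugate, including its refinements under continuity and dimension assumptions. A projective map sends the graph of the function into a compact set, and the points of a single face of this set represent limits of minimizing nets or asymptotic directions. One separation argument then gives the formulas.

**Key words.** conjugate function, convex relaxation, Fenchel subdifferential, asymptotic function, projective transformation

**AMS subject classifications.** 46N10, 49J52, 52A41, 90C26

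## 1. Introduction

The purpose of this paper is to simplify the proof of the main result of Correa and Hantoute [5, Theorem 9], without adding to its hypotheses or weakening its conclusions.

Let $f$ be an extended real-valued function on a real locally convex space $X$, with a proper conjugate $f^*$. The minimizers of its lower semicontinuous (lsc) convex hull $\overline{\operatorname{co}}f$ form the subdifferential $\partial f^*(\theta)$ at the origin, and one would like to compute this set from $f$ itself. When $X=\mathbb R^n$, $f$ is lsc, and $\operatorname{dom}f^*$ has nonempty interior, the work of Benoist and Hiriart-Urruty [2] gives
$$\operatorname{argmin}\overline{\operatorname{co}}f=\operatorname{co}(\operatorname{argmin}f)+\operatorname{co}(\operatorname{argmin}f^\infty),\tag{1}$$
where $f^\infty$ is the asymptotic function of $f$. For a function bounded below on a compact convex set, Bru and de Siqueira Pedra [3, Theorem 1.4] showed, using barycenters of measures, that the relaxed minimizers form the closed convex hull of the limits of minimizing nets. Descriptions by $\varepsilon$-minimizers can be found in [10].

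In the general setting, with the notation recalled in section 2, Correa and Hantoute first obtained (see [4] and [5, Proposition 2])
$$\partial f^*(x^*)=\bigcap_{L\in\mathcal F(f,x^*)}\overline{\operatorname{co}}\big((\partial_L^rf)^{-1}(x^*)+\mathrm N_{L\cap\operatorname{dom}f^*}(x^*)\big).\tag{2}$$
The main theorem of [5] replaces the normal cone by a primal object,
$$\partial f^*(x^*)=\bigcap_{L\in\mathcal F(f,x^*)}\overline{\operatorname{co}}\big((\partial_L^rf)^{-1}(x^*)+(\partial(f\Box\sigma_L)^\infty)^{-1}(x^*)\big),\tag{3}$$
and gives conditions for dropping the intersection and the closure.

The proof in [5] has four ingredients: formula (2) and its variants, imported from [4]; a theorem on positively homogeneous functions [5, Theorem 3]; the identity $\overline{\operatorname{co}}(f^\infty)=(\overline{\operatorname{co}}f)^\infty$ under a continuity assumption [5, Theorem 7]; and calculus rules for relative asymptotic functions [5, Corollary 8]. The second and third each require a Carathéodory reduction, followed by estimates and a subnet extraction for the individual terms of a convex combination. Correa, Hantoute, and López [6, section 7] later recovered some of the normal cone formulas from a subdifferential calculus for suprema, built on the Stone–Čech compactification. This concerns the first ingredient, and we know of no other proof of the whole theorem.

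Our proof uses none of the four. Suppose that $\inf f=0$. We add an affine function to $f$ to obtain a suitably coercive function $\rho\ge1$, and take the closure $T$ of the points $(y,1)/\rho(y)$. This set is compact, and $f/\rho$ extends to a continuous affine function on it. Let $K$ be the face of $T$ on which this function vanishes. A point $(u,s)\in K$ gives a limit $u/s$ of a minimizing net if $s>0$, and an asymptotic direction $u$ if $s=0$. Separation shows that, for each $x\in\partial f^*(\theta)$, a positive multiple of $(x,1)$ lies in $\overline{\operatorname{co}}K$. This is the difficult inclusion in (3). In finite dimensions $\operatorname{co}K$ is already closed, which gives (1).

The devices themselves are known. Treating points and directions together in $X\times\mathbb R$ is classical; see [11, sections 8 and 17] and [12, Chapter 3]. The map $(y,t)\mapsto(y,1)/t$ is the one studied by Artstein-Avidan and Milman [1] and by Grimmer [9]. Lemma 2 below is the usual compactness argument for the Finsler–Debreu lemma [7, 8]. Our contribution is to combine them so that (3) becomes a statement about a compact set, of the kind considered in [3].

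Section 2 contains the definitions and the textbook facts that we use. Section 3 proves the difficult inclusion. Section 4 deduces the theorem and then, as by-products, two other results of [5].

## 2. Notation

Throughout, $X$ and $X^*$ are real separated locally convex spaces in duality, with compatible topologies, and $\theta$ is the origin of either. We write $\operatorname{co}$, $\overline{\operatorname{co}}$, and $\operatorname{aff}$ for the convex, closed convex, and affine hulls, and $\overline{\operatorname{par}}\,C$ for the closure of the subspace parallel to $\operatorname{aff}C$. The set $\operatorname{ri}C$ is the interior of $C$ in $\operatorname{aff}C$ when $\operatorname{aff}C$ is closed, and is empty otherwise. The support function, indicator function, and normal cone of $C$ are $\sigma_C$, $\mathrm I_C$, and $\mathrm N_C$. Inf-convolution is denoted by $\Box$. A sum of sets is empty if one summand is empty.

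For $f:X\to\overline{\mathbb R}$ we put $f^*(x^*)=\sup_x\{\langle x^*,x\rangle-f(x)\}$. For $\varepsilon\ge0$, the relation $x^*\in\partial_\varepsilon f(x)$ means that $f(x)$ is finite and $f(x)+f^*(x^*)\le\langle x^*,x\rangle+\varepsilon$. We write $\partial f=\partial_0f$, and use the same notation for functions on $X^*$.

The following objects come from [4, 5]. The family $\mathcal F(f)$ consists of the closed convex sets $L\subset X^*$ such that $\operatorname{ri}(L\cap\operatorname{dom}f^*)$ is nonempty and the restriction of $f^*$ to it is finite and continuous. The members containing $x^*$ form $\mathcal F(f,x^*)$. If $f^*$ is proper, every closed segment meeting $\operatorname{dom}f^*$ belongs to $\mathcal F(f)$, because a finite convex function on an open interval is continuous.

**Definition 1.** We write $x^*\in\partial^r_Lf(x)$ if $x^*\in L$, $f^*(x^*)$ is finite, and some net $(y_i)$ converges to $x$ for $\sigma(X,\overline{\operatorname{par}}(L\cap\operatorname{dom}f^*))$ and satisfies $f(y_i)-\langle x^*,y_i\rangle\to-f^*(x^*)$. When $L=X^*$ we write $\partial^rf$.

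**Definition 2.** Given $z^*\in\operatorname{dom}f^*$, the *relative asymptotic function* of $f$ is
$$f^\infty(x)=\liminf_{s\to0^+,\ y\to x}\big(sf(y/s)-\langle z^*,y-x\rangle\big),$$
where $y\to x$ for $\sigma(X,\overline{\operatorname{par}}(\operatorname{dom}f^*))$. Two choices of $z^*$ differ by an element of $\overline{\operatorname{par}}(\operatorname{dom}f^*)$, so they give the same function.

We abbreviate the two sets in (3) as
$$A_L(x^*)=(\partial_L^rf)^{-1}(x^*),\qquad B_L(x^*)=(\partial(f\Box\sigma_L)^\infty)^{-1}(x^*).$$
For $L=X^*$ we have $f\Box\sigma_L=f$, and they become
$$A(x^*)=(\partial^rf)^{-1}(x^*),\qquad B(x^*)=(\partial f^\infty)^{-1}(x^*).$$

Finally, let $Y$ be a closed subspace of $X^*$ and let $\tau=\sigma(X,Y)$. This locally convex topology has dual $Y$. It need not be Hausdorff, and "compact" refers to the open cover property only. By the Hahn–Banach theorem, restriction to $Y$ maps $X$ onto the dual of $Y$, with kernel $Y^\perp$, and $\tau$ is the inverse image of the weak* topology. Besides the separation theorem and elementary conjugate calculus [13], we use three standard facts.

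* **(F1)** If $V$ is a neighborhood of $\theta$ in $Y$, then $V^\circ=\{u\in X\mid\sigma_V(u)\le1\}$ is $\tau$-closed and $\tau$-compact. This is the Alaoglu–Bourbaki theorem.
* **(F2)** A convex set $C$ with $C+Y^\perp=C$ has the same closure for $\tau$ as for the topology of $X$. Indeed, if $C\neq\emptyset$, a functional separating a point from $C$ must vanish on $Y^\perp$, so it belongs to $Y^{\perp\perp}=Y$.
* **(F3)** If $\dim Y<\infty$, every closed compact subset of $(X,\tau)\times\mathbb R$ has a closed convex hull. After factoring out $Y^\perp\times\{0\}$, this is the compactness of the convex hull of a compact set in finite dimensions [11, Theorem 17.2].

## 3. Subdifferential of the conjugate via a compact face

In this section we assume that $\inf_Xf=0$. Then $f^*(\theta)=0$ and
$$\partial f^*(\theta)=\{x\in X\mid\langle y^*,x\rangle\le f^*(y^*)\text{ for all }y^*\in\operatorname{dom}f^*\}.\tag{4}$$
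We fix $L\in\mathcal F(f,\theta)$ and put
$$D=L\cap\operatorname{dom}f^*,\quad Y=\operatorname{aff}D,\quad g=f\Box\sigma_L,\quad A_L=A_L(\theta),\quad B_L=B_L(\theta).$$
Since $\theta\in D$ and $\operatorname{ri}D\ne\emptyset$, the set $Y$ is a closed subspace. Since $\theta\in L$, we have $0\le g\le f$. Limits in $X$ are taken for $\tau=\sigma(X,Y)$.

The first lemma spells out the definitions.

**Lemma 1.** *We have*
$$A_L=\{a\mid y_i\to a\text{ and }f(y_i)\to0\text{ for some net }(y_i)\},\tag{5}$$
$$B_L=\{b\mid s_i\to0^+,\ s_iy_i\to b,\text{ and }s_ig(y_i)\to0\text{ for some net }(s_i,y_i)\}.\tag{6}$$
*The set $B_L$ is a cone containing $\theta$, and $B_L+Y^\perp=B_L$. Moreover,*
$$\langle y^*,a\rangle\le f^*(y^*)\quad\text{and}\quad\langle y^*,b\rangle\le0\qquad(y^*\in D,\ a\in A_L,\ b\in B_L).\tag{7}$$

*Proof.* Formula (5) is Definition 1. Since $g^*=f^*+\mathrm I_L$ has domain $D$, Definition 2 applies to $g$ with $z^*=\theta$ and the topology $\tau$. Thus $g^\infty\ge0$, and taking $y=sy_0$ with $y_0\in\operatorname{dom}f$ shows that $g^\infty(\theta)=0$. Hence $B_L=\operatorname{argmin}g^\infty=\{g^\infty=0\}$. This is (6), from which the stated properties of $B_L$ are clear.

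For $y^*\in D$ and $y\in X$, the Fenchel inequality gives
$$\langle y^*,y\rangle\le g(y)+f^*(y^*)\le f(y)+f^*(y^*).$$
To obtain (7), pass to the limit along the net in (5), or multiply by $s_i$ and pass to the limit along the net in (6). ∎

**Lemma 2.** *Let $m$ and $\varphi\ge0$ be continuous real functions on a compact space $T$. If $m<0$ wherever $\varphi=0$, then $m<n\varphi$ on $T$ for some integer $n\ge1$.*

*Proof.* The open sets $\{m<n\varphi\}$ increase with $n$ and cover $T$. ∎

The next proposition is the only substantial step.

**Proposition 3.** *If $\inf_Xf=0$ and $L\in\mathcal F(f,\theta)$, then $\partial f^*(\theta)\subset\overline{\operatorname{co}}(A_L+B_L)$. If also $\dim Y<\infty$, then $\partial f^*(\theta)\subset\operatorname{co}A_L+\operatorname{co}B_L$.*

*Proof. Step 1: the compact set.* Pick $p\in\operatorname{ri}D$. By the definition of $\mathcal F(f)$, there are a neighborhood $V$ of $\theta$ in $Y$ and a number $c$ such that
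$$p+V\subset D\qquad\text{and}\qquad f^*\le c-1\ \text{ on }p+V.\tag{8}$$
Consider the continuous linear functional $\ell(u,s)=cs-\langle p,u\rangle$ on $(X,\tau)\times\mathbb R$. For $y\in\operatorname{dom}f$ set
$$\rho(y)=f(y)+\ell(y,1),\qquad\Phi(y)=\frac{(y,1)}{\rho(y)}.$$
By (8), $\langle p+v,y\rangle\le f(y)+c-1$ for all $v\in V$, that is, $\rho(y)\ge1+\sigma_V(y)\ge1$. So $\Phi$ is well defined and takes its values in $V^\circ\times[0,1]$. By (F1), the closure $T$ of $\Phi(\operatorname{dom}f)$ in $(X,\tau)\times\mathbb R$ is compact. Since
$$1-\ell(\Phi(y))=\frac{f(y)}{\rho(y)},\tag{9}$$
we have $1-\ell\ge0$ on $T$. Put $K=T\cap\{\ell=1\}$, a closed compact set.

*Step 2: the points of $K$.* Let $(u,s)\in K$, and write it as the limit of a net $\Phi(y_i)=(s_iy_i,s_i)$. By (9), $s_if(y_i)\to0$. If $s>0$, then $y_i\to u/s$ and $f(y_i)\to0$, so $u/s\in A_L$. If $s=0$, then $u\in B_L$ by (6), because $0\le g\le f$.

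Consequently, if $(u,s)=\sum_j\lambda_j(u_j,s_j)$ is a convex combination of points of $K$ and $s>0$, then
$$\frac us=\sum_{s_j>0}\frac{\lambda_js_j}{s}\,\frac{u_j}{s_j}+\sum_{s_j=0}\frac{\lambda_j}{s}\,u_j\ \in\ \operatorname{co}A_L+\operatorname{co}B_L.\tag{10}$$
Here the weights $\lambda_js_j/s$ add up to $1$, and $\operatorname{co}B_L$ is a convex cone containing $\theta$.

*Step 3: separation.* Let $x\in\partial f^*(\theta)$. By (4) and (8), $\ell(x,1)\ge c-f^*(p)\ge1$. We claim that
$$z=\frac{(x,1)}{\ell(x,1)}$$
lies in the closure of $\operatorname{co}K$ in $(X,\tau)\times\mathbb R$.

Suppose not. Then some continuous affine function $m$ is negative on $K$ and positive at $z$ (take $m=1$ if $K=\emptyset$). Since $\ell=1$ on $K\cup\{z\}$, we may replace the constant term $\beta$ of $m$ by $\beta\ell$. We may therefore assume that $m(u,s)=\langle v,u\rangle-\alpha s$, with $v\in Y$ and $\alpha\in\mathbb R$. Lemma 2 gives $n\geq 1$ such that $m<n(1-\ell)$ on $T$. Evaluating at $\Phi(y)$, multiplying by $\rho(y)$, and using (9), we get
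$$\langle v,y\rangle-\alpha<nf(y)\qquad\text{for all }y\in\operatorname{dom}f.$$
Hence $f^*(v/n)\le\alpha/n$, and (4) gives $\langle v,x\rangle\le\alpha$. This contradicts $m(z)>0$ and proves the claim.

Thus $z$ is the limit of a net $(u_i,s_i)$ in $\operatorname{co}K$. Eventually $s_i>0$, and $u_i/s_i\to x$. By (10), $x$ belongs to the $\tau$-closure of $\operatorname{co}A_L+\operatorname{co}B_L=\operatorname{co}(A_L+B_L)$. This closure is $\overline{\operatorname{co}}(A_L+B_L)$, by Lemma 1 and (F2). If $\dim Y<\infty$, then $z\in\operatorname{co}K$ by (F3), and (10) applies to $z$ itself. ∎

## 4. Final formulas

We now prove [5, Theorem 9]. We make explicit that $f^*$ is proper. This excludes only the cases $f^*\equiv+\infty$ and $f^*\equiv-\infty$. In both, $\mathcal F(f)$ and $\partial f^*(x^*)$ are empty, and (3) amounts to the convention that an intersection with no members is empty.

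**Theorem 4** (Correa and Hantoute). *Let $f:X\to\overline{\mathbb R}$ have a proper conjugate, and let $x^*\in X^*$. Then (3) holds, that is,*
$$\partial f^*(x^*)=\bigcap_{L\in\mathcal F(f,x^*)}\overline{\operatorname{co}}\big(A_L(x^*)+B_L(x^*)\big).$$
*If $X^*\in\mathcal F(f)$, we also have the following.*

(i) $\partial f^*(x^*)=\overline{\operatorname{co}}\big(A(x^*)+B(x^*)\big)$.

(ii) *If $\operatorname{int}(\operatorname{dom}f^*)\ne\emptyset$, then $\partial f^*(x^*)=\overline{\operatorname{co}}\,A(x^*)+\overline{\operatorname{co}}\,B(x^*)$. If moreover $f$ is weakly lsc, then $A(x^*)=(\partial f)^{-1}(x^*)$.*

(iii) *If $X=\mathbb R^n$, then $\partial f^*(x^*)=\operatorname{co}A(x^*)+\operatorname{co}B(x^*)$. If moreover $\operatorname{int}(\operatorname{dom}f^*)\ne\emptyset$ and $f$ is lsc, then $A(x^*)=(\partial f)^{-1}(x^*)$.*

*Proof.* The family $\mathcal F(f,x^*)$ is nonempty, since it contains the segment $[x^*,y^*]$ for each $y^*\in\operatorname{dom}f^*$. If $x^*\notin\operatorname{dom}f^*$, then $\partial f^*(x^*)$, $(\partial f)^{-1}(x^*)$, and every $A_L(x^*)$ are empty, so all the assertions hold.

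Otherwise, replace $f$ by $f-x^*+f^*(x^*)$, each $L$ by $L-x^*$, and the point $x^*$ by $\theta$. Then $f^*$ becomes $f^*(x^*+\cdot)-f^*(x^*)$, the function $f\Box\sigma_L$ becomes $f\Box\sigma_L-x^*+f^*(x^*)$, and its relative asymptotic function becomes $(f\Box\sigma_L)^\infty-x^*$. The hypotheses and the subsets of $X$ in the statement are unchanged. So we may assume that $x^*=\theta$ and $\inf f=0$, as in section 3. Write $A=A(\theta)$ and $B=B(\theta)$.

Proposition 3 gives the inclusion "$\subset$" in (3). Conversely, let $x$ belong to the intersection and let $y^*\in\operatorname{dom}f^*$. Applying (7) with $L=[\theta,y^*]$ gives $\langle y^*,x\rangle\le f^*(y^*)$. Hence $x\in\partial f^*(\theta)$ by (4).

Now suppose that $X^*\in\mathcal F(f)$ and take $L=X^*$. By (4) and (7), the right-hand sides of the formulas for $\partial f^*(\theta)$ in (i)–(iii) are contained in $\partial f^*(\theta)$. Proposition 3 gives the opposite inclusions in (i) and (iii).

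In (ii) we have $Y=X^*$, so $\tau$ is the weak topology. Let $x\in\partial f^*(\theta)$. By (i), $x=\lim(a_i+b_i)$ with $a_i\in\operatorname{co}A$ and $b_i\in\operatorname{co}B$. With $p$ and $V$ as in (8), the inequalities (7) give
$$\sigma_V(b_i)\le-\langle p,b_i\rangle\le f^*(p)-\langle p,a_i+b_i\rangle.$$
The right-hand side converges, so $(b_i)$ eventually lies in a fixed multiple of $V^\circ$. By (F1), a subnet converges weakly to some $b\in\overline{\operatorname{co}}B$. Along this subnet $a_i\to x-b$ weakly, so $x-b\in\overline{\operatorname{co}}A$, as required.

Finally, if $Y=X^*$ and $f$ is weakly lsc, then (5) reads $A=\{f=0\}=(\partial f)^{-1}(\theta)$. This proves the last assertions of (ii) and (iii). ∎

*Remark 1.* (i) When $f^*$ is proper, $\operatorname{argmin}\overline{\operatorname{co}}f=\partial f^*(\theta)$. The case $x^*=\theta$ of Theorem 4 is therefore the description of the relaxed minimizers in [5, Theorem 11], and it includes (1).

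(ii) In [5], the first formula of Theorem 4(iii) is stated under the further assumption $\operatorname{int}(\operatorname{dom}f^*)\neq\emptyset$, which we did not need.

(iii) Formula (2) is now a consequence of the proof. After the normalization, (7) says that $B_L\subset\mathrm N_D(\theta)$, and the inclusion "$\supset$" in (3) used no other property of $B_L$.

The two remaining results play no part in the proof of Theorem 4. The first is [5, Theorem 10], whose case $x^*=\theta$ is [5, Theorem 12].

**Corollary 5.** *Let $f^*$ be proper, let $x^*\in X^*$, and put $S_\varepsilon=(\partial_\varepsilon f)^{-1}(x^*)$. Then*
$$\partial f^*(x^*)=\bigcap_{\varepsilon>0,\ L\in\mathcal F(f,x^*)}\overline{\operatorname{co}}\big(S_\varepsilon+B_L(x^*)\big).$$
*If $X^*\in\mathcal F(f)$, it suffices to take $L=X^*$. If also $\operatorname{int}(\operatorname{dom}f^*)\ne\emptyset$, then*
$$\partial f^*(x^*)=\overline{\operatorname{co}}\,B(x^*)+\bigcap_{\varepsilon>0}\overline{\operatorname{co}}\,S_\varepsilon,$$
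*and in this last formula $\overline{\operatorname{co}}\,B(x^*)$ may be replaced by $\operatorname{co}B(x^*)$ when $X=\mathbb R^n$.*

*Proof.* If $x^*\notin\operatorname{dom}f^*$, both sides of each formula are empty. Otherwise normalize as before, so that $S_\varepsilon=\{f\le\varepsilon\}$. By (5), $A_L$ lies in the $\tau$-closure of $S_\varepsilon$. Thus (F2) gives $A_L+B_L\subset\overline{\operatorname{co}}(S_\varepsilon+B_L)$, and also $A\subset\overline{\operatorname{co}}S_\varepsilon$ when $Y=X^*$. The inclusions "$\subset$" now follow from Theorem 4. The opposite inclusions follow as in its proof, since $\langle y^*,y\rangle\le f^*(y^*)+\varepsilon$ for $y\in S_\varepsilon$. ∎

Applying Lemma 2 to another face of $T$, namely $T\cap\{s=0\}$, gives [5, Theorem 7].

**Corollary 6.** *If $X^*\in\mathcal F(f)$, then $\overline{\operatorname{co}}(f^\infty)$ equals $\sigma_{\operatorname{dom}f^*}$, the recession function of $\overline{\operatorname{co}}f$.*

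*Proof.* After subtracting a continuous affine function, we may assume that $\inf f=0$ and $\theta\in\operatorname{ri}(\operatorname{dom}f^*)$. Construct $T$ with $L=X^*$ and $p=\theta$, so that $\rho=f+c$.

The Fenchel inequality gives $f^\infty\ge\sigma_{\operatorname{dom}f^*}\geq0$. Also, $f^\infty$ is positively homogeneous and vanishes on $Y^\perp$. Hence $\overline{\operatorname{co}}(f^\infty)$ is the supremum of the functionals $v\in Y$ with $v\le f^\infty$, and it suffices to show that each such $v$ lies in the closure of $\operatorname{dom}f^*$.

If $(u,0)\in T$ is the limit of $\Phi(y_i)=(s_iy_i,s_i)$, then $s_if(y_i)=1-cs_i\to1$, so $\langle v,u\rangle\le f^\infty(u)\le1$. For $0<\lambda<1$, Lemma 2 therefore applies to $m(u,s)=\lambda\langle v,u\rangle-1$ and $\varphi(u,s)=s$. It gives $n$ such that $\lambda\langle v,y\rangle-f(y)-c<n$ on $\operatorname{dom}f$. Thus $\lambda v\in\operatorname{dom}f^*$, and we let $\lambda\uparrow1$. ∎

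**Conclusion.** The two summands in the formula of Correa and Hantoute account for the finite points and the points at infinity of one compact face. Handling them together reduces the theorem to the Alaoglu–Bourbaki theorem, separation, and an increasing open cover. No prior formula for $\partial f^*$ and no calculus of asymptotic functions are needed.
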